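# An Inexact Proximal Alternating Directions Method Without Correction: Sharp Tolerances for a Reflected Error Test

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In the inexact proximal alternating directions method (In-PADM) of Peng and Wu, the second subproblem has no proximal term, so the previous iterate of that block enters it only through the error test. We ask whether another reference point in the test makes the correction step unnecessary. We consider solvable maximal monotone problems with fixed penalty and proximal parameters. The errors of the two subproblems are measured against the reflected points $2x^{k-1}-x^{k-2}$ and $2y^{k-1}-y^{k-2}$, with tolerances $\nu$ and $\sigma$. In finite dimensions, the uncorrected method converges for all admissible errors if $\nu<1/2$ and $\sigma<\sigma^*(\nu)$, where $\sigma^*$ is explicit and equals $1/8$ for $\nu\le\sqrt3/4$. It can cycle if $\nu\ge1/2$ or $\sigma>\sigma^*(\nu)$. The proof shows that the second differences of the iterates are absolutely summable. In Hilbert space, nonincreasing tolerances in the convergent range guarantee weak convergence if and only if $\sum(\nu_k^2+\sigma_k^2)/k<\infty$. No reference point in the span of the earlier iterates allows a weaker condition on such tolerances.**

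*Keywords:* Structured variational inequalities; alternating directions method; relative errors; reflected point; sharp tolerance

## 1 Introduction

We study the separable convex program

$$\min\{\theta_1(x)+\theta_2(y):\ Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$

where $\mathcal X\subset R^n$ and $\mathcal Y\subset R^m$ are closed and convex. A typical instance is the compressed sensing problem

$$\min\{\tfrac12\|Dx-b\|^2+\omega\|y\|_1:\ x-y=0\},\qquad \omega>0.\tag{2}$$

Let $f=\partial\theta_1$ and $g=\partial\theta_2$, or more generally let $f,g$ be monotone operators. Put $\mathcal F=f+N_{\mathcal X}$ and $\mathcal G=g+N_{\mathcal Y}$, where $N_{\mathcal X},N_{\mathcal Y}$ are normal cones. The associated structured variational inequality is

$$0\in\mathcal F(x)-A^T\lambda,\qquad 0\in\mathcal G(y)+\lambda,\qquad Ax-y=0.\tag{3}$$

Two assumptions are in force throughout.

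**Assumption A.** $\mathcal F$ and $\mathcal G$ are maximal monotone.

**Assumption B.** The solution set $\mathcal W^*$ of (3) is nonempty.

Inexact alternating directions and proximal methods are of two kinds. Those of the first kind accept the approximate solution as the next iterate and require increasing accuracy. The errors are summable in [3, 4], and Han and He [5] allow square summable relative tolerances in the proximal point method; see also Yuan [6]. Those of the second kind allow a constant relative tolerance, but add a projection or extragradient step that uses the error vector [2, 7, 8, 9]. This division is also described in the recent paper [10].

The In-PADM of Peng and Wu [1] is of the second kind. It compares the errors of the two subproblems with the distances moved from the previous $x$ and $y$, and then applies a correction. Its distinctive feature is that the $y$-subproblem has no proximal term. The previous $y$ is therefore not a proximal center, and it serves only as a reference point in the test. This raises a question: *can a different reference point make the correction unnecessary, and with what tolerances?*

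We answer it using the reflected point, for fixed penalty and proximal parameters.

- In finite dimensions, constant tolerances suffice. We determine the admissible pairs of tolerances, apart from one boundary arc (Theorems 4.1 and 5.1).
- In Hilbert space, no constant positive tolerance suffices. We find the exact condition on nonincreasing tolerances, and show that reflection is optimal among all reference points in the span of the earlier iterates (Theorem 5.2).

The reflected point comes from Malitsky's projected reflected gradient method [11], which is the closest earlier work. There the error is a particular difference of operator values, whereas here it is arbitrary and occurs in two coupled blocks. The proximal form of that method is known to converge for steps below $(\sqrt2-1)/L$, and Chang, Li and Yang [12] leave open whether $1/(2L)$ is allowed. In $R^n$, a positive answer is a special case of Theorem 4.1.

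Section 2 states the method, and Section 3 estimates the differences of its iterates. Section 4 proves convergence. Section 5 treats sharpness and Hilbert spaces. Section 6 gives explicit implementations, and Section 7 concludes.

## 2 The proposed method

**The proposed method (reflected In-PADM).** Fix $r,\beta>0$, tolerances $\nu,\sigma\ge0$, and starting triplets with indices $-1$ and $0$. For $k\ge1$, put $\bar x^k=2x^{k-1}-x^{k-2}$ and $\bar y^k=2y^{k-1}-y^{k-2}$.

1). Find $x^k$ with

$$0\in\mathcal F(x^k)-A^T[\lambda^{k-1}-\beta(Ax^k-y^{k-1})]+r(x^k-x^{k-1})+\xi_x^k.\tag{4}$$

2). Find $y^k$ with

$$0\in\mathcal G(y^k)+\lambda^{k-1}-\beta(Ax^k-y^k)+\xi_y^k.\tag{5}$$

3). Set

$$\lambda^k=\lambda^{k-1}-\beta(Ax^k-y^k).\tag{6}$$

The errors are arbitrary vectors satisfying

$$\|\xi_x^k\|\le\nu r\|x^k-\bar x^k\|,\qquad\|\xi_y^k\|\le\sigma\beta\|y^k-\bar y^k\|.\tag{7}$$

Steps (4–6) are the prediction steps of [1], and no correction follows them. By Assumption A they can always be performed with zero errors.

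**Remark.** With $x^{k-1}$ in place of $\bar x^k$, every $\nu>0$ fails, by a rotation example of the kind given in [7]. Take $A=0$, $r=1$ and $f(x)=i(\sin\theta)x$ on $\mathbb C=R^2$. Then $x^k=e^{-ik\theta}$ satisfies (4) with $|\xi_x^k|=\sin(\theta/2)\,|x^k-x^{k-1}|$, where $\theta>0$ may be arbitrarily small.

For $0\le\nu<1/2$, define

$$\sigma^*(\nu)=\frac{q(4-5q)}{8(1-q^2)},\qquad q=\min\Big\{\frac12,\sqrt{1-4\nu^2}\Big\}.\tag{8}$$

Our condition on the tolerances is

$$\nu<\tfrac12,\qquad\sigma<\sigma^*(\nu).\tag{9}$$

For $\kappa\in[1/3,1)$, put

$$\rho=\frac{1-\kappa}4,\qquad\nu_{(\kappa)}=\frac{\sqrt\kappa}{1+\kappa},\qquad\sigma_{(\kappa)}=\rho-\frac{\rho^2}{2\kappa}=\frac{(1-\kappa)(9\kappa-1)}{32\kappa}.$$

As $\kappa$ increases, $\nu_{(\kappa)}$ increases from $\sqrt3/4$ to $1/2$, and $\sigma_{(\kappa)}$ decreases from $1/8$ to $0$. The substitution $\kappa=(1-q)/(1+q)$ gives $\sigma^*(\nu_{(\kappa)})=\sigma_{(\kappa)}$. Hence (9) holds exactly when $\nu<\nu_{(\kappa)}$ and $\sigma<\sigma_{(\kappa)}$ for some $\kappa$.

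We now fix notation. Replace $(x,y,\lambda)$ by $(\sqrt r\,x,\sqrt\beta\,y,\lambda/\sqrt\beta)$ and rescale the data. This preserves $\nu$ and $\sigma$, so in Sections 3–5 we take $r=\beta=1$. Write $\mu=-\lambda$ and

$$w=(x,y,\mu),\qquad \xi^k=(\xi_x^k,\xi_y^k,0),\qquad u^k=w^k-w^{k-1},\qquad a^k=u^k-u^{k-1}.$$

Then (4–6) become

$$F^k:=-A^T(\mu^k+u_y^k)-u_x^k-\xi_x^k\in\mathcal F(x^k),\quad G^k:=\mu^k-\xi_y^k\in\mathcal G(y^k),\quad Ax^k=y^k+u_\mu^k.\tag{10}$$

The test (7) reads $\|\xi_x^k\|\le\nu\|a_x^k\|$ and $\|\xi_y^k\|\le\sigma\|a_y^k\|$. Under (9), $\|\xi^k\|\le\frac12\|a^k\|$.

The operator $T(w)=(\mathcal F(x)+A^T\mu,\ \mathcal G(y)-\mu,\ y-Ax)$ is maximal monotone, and its zeros are the solutions. By (10),

$$v^k:=-u^k-\xi^k\in T(\tilde w^k),\qquad\tilde w^k:=w^k+(0,0,u_y^k).\tag{11}$$

For a solution $w^*$, put $z^k=w^k-w^*$ and $\Gamma_k=\langle v^k,\tilde w^k-w^*\rangle\ge0$. Finally, let

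$$|u|_*^2=\|u_x\|^2+\|u_y+u_\mu\|^2,\qquad S_k=\max\{\|u^k\|,\|u^{k-1}\|,\|u^{k-2}\|\}.$$

The letter $C$ denotes constants depending only on $\nu$ and $\sigma$.

## 3 Contractive properties of the differences

The results of this section hold in real Hilbert spaces, with $A$ bounded.

**Lemma 3.1** For $k\ge1$,

$$2\Gamma_k+|u^k|_*^2=\|z^{k-1}\|^2-\|z^k\|^2-2\langle\xi^k,z^k\rangle,\tag{12}$$

$$\|z^k\|\le\|z^{k-1}\|+2\|\xi^k\|.\tag{13}$$

For $k\ge2$,

$$c_k:=\langle u_y^k,u_\mu^k\rangle\ge\langle u_y^k,\xi_y^k-\xi_y^{k-1}\rangle,\qquad\|u^k\|\le4|u^k|_*+2\|\xi^k-\xi^{k-1}\|.\tag{14}$$

**Proof:** By (11), $\Gamma_k=-\langle u^k,z^k\rangle-\langle u_y^k,u_\mu^k\rangle-\langle\xi^k,z^k\rangle$, which is (12). Thus $\|z^k\|^2\le\|z^{k-1}\|^2+2\|\xi^k\|\|z^k\|$, and (13) follows.

The first part of (14) is the monotonicity of $\mathcal G$. It gives $\|u_y^k\|\le\|u_y^k+u_\mu^k\|+\|\xi^k-\xi^{k-1}\|$, which implies the second part. ∎

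For the exact alternating directions method, He and Yuan [13] showed that successive differences are nonincreasing in norm. The next lemma is an inexact counterpart. It combines monotonicity at lags one and two, in the spirit of the multiplier methods of [14].

**Lemma 3.2** Let (9) hold. For every $N\ge2$,

$$\sup_{k\ge N}S_k^2+\sum_{k>N}\|a^k\|^2\le CS_N^2.\tag{15}$$

**Proof:** Fix $K>N$. It suffices to bound $\|u^K\|^2+\sum_{N<k\le K}\|a^k\|^2$. We may therefore replace all steps after $K$ by exact steps. Then $\sum\|u^k\|^2<\infty$ by Lemma 3.1, so all series below converge absolutely.

Let $h\in\{1,2\}$ and $k\ge3$. Put

$$W_h^k=w^k-w^{k-h}=(X_h^k,Y_h^k,M_h^k).$$

Expanding $\langle F^k-F^{k-h},X_h^k\rangle\ge0$ by means of (10) gives

$$\tfrac12\|W_h^k\|^2-\tfrac12\|W_h^{k-1}\|^2+\tfrac12|W_h^k-W_h^{k-1}|_*^2+\langle Y_h^k,M_h^k\rangle+\langle X_h^k,\xi_x^k-\xi_x^{k-h}\rangle\le0.\tag{16}$$

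Here $W_1^k=u^k$ and $W_2^k=u^k+u^{k-1}$.

Choose $\kappa$ with $\nu<\nu_{(\kappa)}$ and $\sigma<\sigma_{(\kappa)}$. Multiply (16) by $\kappa$ for $h=1$ and by $\rho$ for $h=2$, add, and sum over $k>N$. Put $\Lambda^2=\sum_{k>N}\|a^k\|^2$, and call a quantity *negligible* if its modulus is at most $CS_N(S_N+\Lambda)$. The vectors $u^k,a^k,\xi^k$ with $k\in\{N-1,N\}$ have norm at most $CS_N$. In particular, the telescoping terms are negligible.

*The terms in $y$ and $\mu$.* The parallelogram identity gives

$$\langle Y_2^k,M_2^k\rangle=2c_k+2c_{k-1}-\langle a_y^k,a_\mu^k\rangle.$$

Since $\kappa+4\rho=1$, the terms $\langle Y_h^k,M_h^k\rangle$ contribute $\sum c_k-\rho\sum\langle a_y^k,a_\mu^k\rangle+2\rho c_N$. By (14) and summation by parts,

$$\sum c_k\ge-\langle u_y^N,\xi_y^N\rangle-\sum\langle a_y^k,\xi_y^{k-1}\rangle\ge-\sigma\sum\|a_y^k\|^2-CS_N(S_N+\Lambda).$$

Discard the nonnegative $(y,\mu)$-part of $|W_2^k-W_2^{k-1}|_*^2$. Up to negligible terms, what remains is at least the sum over $k>N$ of

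$$\frac\kappa2\|a_y^k+a_\mu^k\|^2-\rho\langle a_y^k,a_\mu^k\rangle-\sigma\|a_y^k\|^2=\frac\kappa2\Big\|a_\mu^k+\Big(1-\frac\rho\kappa\Big)a_y^k\Big\|^2+(\sigma_{(\kappa)}-\sigma)\|a_y^k\|^2.\tag{17}$$

This is a positive definite form in $(a_y^k,a_\mu^k)$.

*The terms in $x$.* Define two sequences indexed by $\mathbb Z$. Let $\mathbf a^k=a_x^k$ for $k>N$ and $\mathbf e^k=\xi_x^{k-1}$ for $k>N+1$, with all other entries zero. In the $\ell^2$ norm, $\|\mathbf e\|\le\nu\|\mathbf a\|$. Let

$$(B\mathbf a)^k=\mathbf a^k+\mathbf a^{k-1},\qquad P=\kappa I+\rho B^*B.$$

Then $\kappa I\preceq P\preceq I$. Summation by parts turns the last term of (16) into $-\langle a_x^k,\xi_x^{k-1}\rangle$ for $h=1$, and into $-\langle a_x^k+a_x^{k-1},\xi_x^{k-1}+\xi_x^{k-2}\rangle$ for $h=2$. Up to negligible terms, the total contribution of $x$ is therefore $\frac12\langle P\mathbf a,\mathbf a\rangle-\langle P\mathbf a,\mathbf e\rangle$.

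As in the proof of Kantorovich's inequality, $(P-\kappa I)(I-P)\succeq0$ yields

$$(1+\kappa)\langle P\mathbf a,\mathbf a\rangle\ge\|P\mathbf a\|^2+\kappa\|\mathbf a\|^2\ge2\sqrt\kappa\,\|P\mathbf a\|\|\mathbf a\|.$$

Hence

$$\tfrac12\langle P\mathbf a,\mathbf a\rangle-\langle P\mathbf a,\mathbf e\rangle\ge(\nu_{(\kappa)}-\nu)\|P\mathbf a\|\|\mathbf a\|\ge\kappa(\nu_{(\kappa)}-\nu)\|\mathbf a\|^2.\tag{18}$$

*Conclusion.* From (17) and (18) we get $\Lambda^2\le CS_N(S_N+\Lambda)$, so $\Lambda\le CS_N$. Next, (16) with $h=1$ and (14) give

$$\tfrac12\|u^k\|^2-\tfrac12\|u^{k-1}\|^2\le-\langle u^k,\xi^k-\xi^{k-1}\rangle.$$

Summing by parts over $N<k\le K$, we obtain

$$\tfrac12\|u^K\|^2\le\tfrac12\|u^N\|^2+\langle u^N,\xi^N\rangle-\langle u^K,\xi^K\rangle+\sum_{N<k\le K}\langle a^k,\xi^{k-1}\rangle\le CS_N(S_N+\|u^K\|).$$

Thus $\|u^K\|\le CS_N$. ∎

**Lemma 3.3** If (9) holds, then $S_k\to0$.

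**Proof:** By (15), $u^k$ is bounded and $\sum_{k\le K}\|a^k\|=o(\sqrt K)$. By (13), $\max_{k\le K}\|z^k\|=o(\sqrt K)$. Consequently

$$\sum_{k=1}^K\|u^k\|^2=\langle u^K,z^K\rangle-\langle u^0,z^0\rangle-\sum_{k=1}^K\langle a^k,z^{k-1}\rangle=o(K).\tag{19}$$

So $\liminf S_k=0$, and (15) gives $S_k\to0$. ∎

## 4 Convergence of the proposed method

In this section the space is finite dimensional, and $d=n+2m$. Lemma 3.2 makes the errors square summable, but (13) requires them to be summable. To close this gap, we cut the run into stages during which its speed halves. We then show that long, well separated stages move in nearly orthogonal directions.

Assume (9). If some $S_N$ with $N\ge2$ vanishes, the run is stationary at a solution by (15) and (11). We exclude this case. Put $t_0=2$, and let $t_{j+1}$ be the first $k>t_j$ with $S_k\le S_{t_j}/2$. It exists by Lemma 3.3. Define

$$I_j=\{t_j+1,\dots,t_{j+1}\},\qquad h_j=|I_j|,\qquad s_j=S_{t_j},\qquad\ell_j=s_j\sqrt{h_j},$$

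$$R_j=\|z^2\|+s_0+\ell_0+\dots+\ell_j,\qquad\eta_j=\ell_j/R_j\in(0,1),\qquad U_j=\sum_{k\in I_j}u^k(u^k)^T.$$

By (15), the Cauchy–Schwarz inequality and (13), we have for $t_j\le k\le t_{j+1}$

$$\|u^k\|+\|v^k\|\le Cs_j,\qquad\sum_{l\in I_j}\|a^l\|\le C\ell_j,\qquad\|z^k\|+\|\tilde w^k-w^*\|\le CR_j.\tag{20}$$

For each of the indices $k$ with $t_j+3\le k<t_{j+1}$ we have $S_k>s_j/2$. Hence

$$\operatorname{tr}U_j\ge\frac{(h_j-3)s_j^2}{12}\ge\frac{\ell_j^2}{24}\qquad\text{if }h_j\ge6.\tag{21}$$

**Lemma 4.1** For $i<j$,

$$\frac{\operatorname{tr}(U_iU_j)}{\ell_i^2\ell_j^2}\le C\Big(\frac{2^{-i}}{\eta_i^2\eta_j}+\frac{2^{i-j}}{\eta_j}\Big).\tag{22}$$

**Proof:** Let $p\in I_i$ and $t_j\le k\le t_{j+1}$. Monotonicity of $T$ gives

$$\langle v^p,\tilde w^k-w^*\rangle\le\Gamma_p+\|v^k\|\|\tilde w^k-\tilde w^p\|.$$

By (20) and $s_i\le R_j$, it follows that

$$\langle v^p,z^k\rangle\le\Gamma_p+Cs_jR_j.$$

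From (12), (11) and (20),

$$\sum_{p\in I_i}\Gamma_p\le CR_i^2,\qquad\Big\|\sum_{p\in I_i}v^p\Big\|\le CR_i.$$

The identity $|t|=2\max\{t,0\}-t$ converts the one-sided bound into a two-sided one:

$$\sum_{p\in I_i}|\langle v^p,z^k\rangle|\le CR_j(R_i+h_is_j).\tag{23}$$

Now sum by parts, as in (19), in the direction $v^p$:

$$\sum_{k\in I_j}\langle v^p,u^k\rangle^2=\Big[\langle v^p,u^k\rangle\langle v^p,z^k\rangle\Big]_{k=t_j}^{k=t_{j+1}}-\sum_{k\in I_j}\langle v^p,a^k\rangle\langle v^p,z^{k-1}\rangle.$$

Sum this over $p$, and use (20), (23) and $s_j\le\ell_j$. We obtain

$$\sum_{p\in I_i}\sum_{k\in I_j}\langle v^p,u^k\rangle^2\le Cs_i\ell_jR_j(R_i+h_is_j).\tag{24}$$

By (15), the same double sum with $\xi^p$ in place of $v^p$ is at most $Cs_i^2\ell_j^2\le Cs_i\ell_jR_jR_i$. Since $u^p=-v^p-\xi^p$, the bound (24) also holds for $\operatorname{tr}(U_iU_j)=\sum_p\sum_k\langle u^p,u^k\rangle^2$.

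Divide by $\ell_i^2\ell_j^2$, and use $s_i/R_i\le2^{-i}$ and $s_j/s_i\le2^{i-j}$. This gives (22). ∎

**Lemma 4.2** $\sum_j\eta_j<\infty$.

**Proof:** Fix $\eta\in(0,1)$ and put $J=\lceil\log_2(C_1d/\eta^3)\rceil$, where $C_1\ge3$ is a large constant depending only on $\nu,\sigma$. Let $E$ be a finite set of indices $j\ge J$, all congruent modulo $J$, with $\eta_j\ge\eta$.

For $j\in E$ we have $\sqrt{h_j}=\eta_jR_j/s_j\ge\eta2^j\ge3$, so (21) applies. Put $\hat U_j=U_j/\operatorname{tr}U_j$. For $C_1$ large enough, (21) and (22) give $\operatorname{tr}(\hat U_i\hat U_j)\le1/(2d)$ for distinct $i,j\in E$. The matrices $\hat U_j$ are positive semidefinite with trace one, so

$$\frac{|E|^2}d\le\operatorname{tr}\Big[\Big(\sum_{j\in E}\hat U_j\Big)^2\Big]\le|E|+\frac{|E|^2}{2d}.$$

Thus $|E|\le2d$. Counting the $J$ residue classes and the indices below $J$, we get

$$\#\{j:\eta_j\ge\eta\}\le(2d+1)\lceil\log_2(C_1d/\eta^3)\rceil.$$

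The integral of the left side over $\eta\in(0,1)$ equals $\sum\eta_j$, and the integral of the right side is finite. ∎

**Theorem 4.1** Let the spaces be finite dimensional and let (9) hold. Every sequence generated by (4–7) converges to a solution $w^\infty$. Moreover,

$$\sum_k\|w^k-2w^{k-1}+w^{k-2}\|<\infty,\qquad\operatorname{dist}(0,T(\tilde w^k))=o(k^{-1/2}).$$

The convergence is R-linear if there is $\chi>0$ such that $\operatorname{dist}(w,\mathcal W^*)\le\chi\|v\|$ for all $v\in T(w)$ with $(w,v)$ near $(w^\infty,0)$.

**Proof:** We have $R_{j-1}/R_j=1-\eta_j$, so Lemma 4.2 shows that $R_j$ is bounded. Hence $\sum\ell_j<\infty$. By (20), $\sum\|a^k\|<\infty$ and $\sum\|u^k\|^2<\infty$.

In particular, $\sum\|\xi^k\|<\infty$. By (13), $\|w^k-w^*\|$ converges for every solution $w^*$. Every cluster point is a solution, by (11) and the closedness of the graph of $T$. So the whole sequence converges.

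By (15), for $k\ge4$,

$$k\|v^k\|^2\le CkS_k^2\le C\sum_{k/2\le N\le k}S_N^2\to0.$$

For the last assertion, let $\delta_k=\operatorname{dist}(w^k,\mathcal W^*)$, and let $C'$ denote constants that may also depend on $\chi$. For large $k$, (11) gives $\delta_k\le C'S_k$. Apply (12) and (13) with $w^*$ the solution nearest to $w^{k-1}$:

$$|u^k|_*^2\le\delta_{k-1}^2-\delta_k^2+2\|\xi^k\|(\delta_{k-1}+2\|\xi^k\|).$$

Sum over $N<k\le N+h$, with $N$ large. By (14) and (15),

$$\sum_{N<k\le N+h}\|u^k\|^2\le C'\sqrt h\,S_N^2.$$

Another application of (15) gives $hS_{N+h}^2\le C'\sqrt h\,S_N^2$. For a fixed large $h$ we thus have $S_{N+h}\le S_N/2$. Hence $\|u^k\|$ decays geometrically. ∎

## 5 Sharpness of the tolerances

**Theorem 5.1** Suppose that $\nu\ge1/2$, or $\sigma\ge1/8$, or $\nu<1/2$ and $\sigma>\sigma^*(\nu)$. Then (4–7) has a nonconstant periodic run on a solvable problem with $\mathcal X=R^n$, $\mathcal Y=R^m$, $n=m\le3$, and monotone Lipschitz maps $f,g$.

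**Proof:** First take $n=m=1$, $A=0$ and $f=g=0$.

- If $\nu\ge1/2$, use $x^k=(-1)^k$, $y^k=\mu^k=\xi_y^k=0$ and $\xi_x^k=-2(-1)^k$.
- If $\sigma\ge1/8$, use $x^k=\xi_x^k=0$, $y^k=(-1)^k$ and $\mu^k=\xi_y^k=-\frac12(-1)^k$.

Both runs satisfy (10) and (7).

In the remaining case, $\nu=\nu_{(\kappa)}$ and $\sigma>\sigma_{(\kappa)}$ for some $\kappa\in(1/3,1)$. We superpose a slow rotation and an oscillation of period two. Put

$$p=\frac{5\kappa-1}{4\kappa},\qquad\Theta=\frac{9\kappa^2-1}{2\kappa}>0,\qquad c=\Big(\frac{2(1+\kappa)\Theta}{1-\kappa}\Big)^{1/2}.$$

Direct calculation gives

$$4(p-4\sigma_{(\kappa)})=\Theta,\qquad(1-2p)(2-p)=-\frac\Theta{4\kappa}.$$

Choose $H$ with $\max\{0,4(p-4\sigma)\}<H<\Theta$. Let $\zeta=e^{i\pi/N}$, $\delta=1-\zeta^{-1}$ and $t=|\delta|^2=2\operatorname{Re}\delta$. Take $N$ so large that $H(1+2t)<\Theta$, and put $\gamma=\sqrt{H/t}$.

In $\mathbb C\times R=R^3$, with $\varepsilon_k=(-1)^k$, define

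$$x^k=\Big(\frac ct\zeta^k,\frac c{4\sqrt\kappa}\varepsilon_k\Big),\qquad y^k=(\gamma\zeta^k,\varepsilon_k),\qquad\mu^k=(\gamma\zeta^k,-p\varepsilon_k),$$

$$\xi_x^k=-\frac c{1+\kappa}(\zeta^k,\sqrt\kappa\,\varepsilon_k),\qquad\xi_y^k=(0,-4\sigma\varepsilon_k).$$

We have $\|a_x^k\|^2=c^2(1+\kappa)/\kappa$, $\|\xi_x^k\|^2=c^2/(1+\kappa)$ and $\|a_y^k\|\ge4$. So (7) holds.

Let $A$ multiply the complex coordinate by $\gamma(1+\delta)t/c$ and the real coordinate by $4\sqrt\kappa(1-2p)/c$. Then $Ax^k=y^k+u_\mu^k$. Define $F^k$ and $G^k$ by the formulas in (10).

The complex coordinate contributes to $\langle F^k,x^k\rangle$ the amount

$$-\gamma^2(1+2t)-\frac{c^2}{2t}+\frac{c^2}{t(1+\kappa)}=\frac{\Theta-H(1+2t)}t>0.$$

The real coordinate contributes

$$-(1-2p)(2-p)-\frac{c^2}{8\kappa}+\frac{c^2}{4(1+\kappa)}=0.$$

The corresponding contributions to $\langle G^k,y^k\rangle$ are $H/t$ and $4\sigma-p$.

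For differences at a lag $h$ with $0<h<2N$, the complex contributions are multiplied by $|1-\zeta^h|^2\ge t$, and the real ones by $0$ or $4$. By the choice of $H$, all the resulting inner products are positive. So are $\langle F^k,x^k\rangle$ and $\langle G^k,y^k\rangle$, since $t\le4$. Thus the finite sets

$$\{(x^k,F^k)\}\cup\{(0,0)\},\qquad\{(y^k,G^k)\}\cup\{(0,0)\}$$

are strictly monotone.

For small $\epsilon>0$, the map $x^k\mapsto x^k-\epsilon F^k$, $0\mapsto0$, is therefore nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $Q$ to $R^3$. Then $f=(I-Q)/\epsilon$ is monotone and Lipschitz, with $f(x^k)=F^k$ and $f(0)=0$. Construct $g$ in the same way. The origin solves (3), and the run has period $2N$. ∎

We turn to Hilbert spaces and allow tolerances $\nu_k,\sigma_k$ in (7). The obstruction there is that each exact step can contain a component orthogonal to the entire past.

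**Lemma 5.1** For each $N\ge1$ there are a maximal monotone operator $M$ on a Euclidean space, with $0\in M(0)$, and a sequence $(p^k)_{k\ge0}$ such that $\|p^k\|\le2$, $p^{k-1}-p^k\in M(p^k)$ for $k\ge1$, and

$$\operatorname{dist}\big(p^k,\operatorname{span}\{p^l:l<k\}\big)\ge\frac1{60N}\qquad(1\le k\le N).$$

**Proof:** Put $\epsilon=N^{-1/2}$, $\delta=1/(60N)$ and $\zeta=(1+\epsilon^2+i\epsilon)^{-1}$. For $0\le k\le N$, let $p^k=(\zeta^k,\delta e_k)$, where $e_0,\dots,e_N$ are orthonormal. The distance bound is then immediate.

Since $|\zeta|^{-2}\le1+4\epsilon^2$, we have $|\zeta^k|\ge e^{-2}$ for $k\le N$. We claim that $|\zeta^{-h}-1|\ge\epsilon/4$ for all $h\ge1$. The argument of $\zeta^{-1}$ lies in $[\epsilon/3,\epsilon]$. If $h\le1/\epsilon$, then $\operatorname{Im}\zeta^{-h}\ge\sin(\epsilon/3)\ge\epsilon/4$. If $h>1/\epsilon$, then $|\zeta|^{-h}-1\ge h\epsilon^2\ge\epsilon$. This proves the claim.

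Put $m^k=p^{k-1}-p^k$. For distinct $k,l\in\{1,\dots,N\}$,

$$\langle m^k-m^l,p^k-p^l\rangle\ge\epsilon^2|\zeta^k-\zeta^l|^2-3\delta^2\ge\frac{\epsilon^4}{16e^4}-3\delta^2>0.$$

Also $\langle m^k,p^k\rangle\ge\epsilon^2e^{-4}-\delta^2>0$. So the pairs $(p^k,m^k)$, together with $(0,0)$, have a maximal monotone extension $M$. Continue the sequence by $p^k=(I+M)^{-1}p^{k-1}$. Its norm is nonincreasing, so $\|p^k\|\le\|p^0\|\le2$. ∎

**Theorem 5.2** Let the underlying spaces be real Hilbert spaces, with $A$ bounded.

(a) Suppose that $\nu_k\le\nu$ and $\sigma_k\le\sigma$ for a pair satisfying (9), and that

$$\sum_{k\ge1}\frac{\nu_k^2+\sigma_k^2}k<\infty.\tag{25}$$

Then every run converges weakly to a solution.

(b) Suppose that $\nu_k,\sigma_k$ are nonincreasing and (25) fails. Then there are a problem satisfying Assumptions A and B and an unbounded run of (4–6) with

$$\|\xi_x^k\|\le\nu_kr\operatorname{dist}(x^k,\operatorname{span}\{x^l:l<k\}),\qquad\|\xi_y^k\|\le\sigma_k\beta\operatorname{dist}(y^k,\operatorname{span}\{y^l:l<k\}).$$

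This run passes the test (7) for every choice of reference points in these spans.

**Proof:** Put $\tau_k=\nu_k+\sigma_k$.

(a) Let $\Xi_K=\sum_{k=1}^K\|\xi^k\|$ and $V_K^2=\sum_{k=0}^K\|u^k\|^2$. Lemma 3.1 gives $V_K\le C'(1+\Xi_K)$, where $C'$ depends on the run but not on $K$.

Summing (15) over $N=2,\dots,K-1$ gives

$$\sum_{k=3}^K(k-2)\|a^k\|^2\le CV_K^2.$$

Since $\|\xi^k\|\le\tau_k\|a^k\|$, we obtain for $K>N\ge2$

$$\Xi_K\le\Xi_N+CC'\Big(\sum_{k>N}\frac{\tau_k^2}k\Big)^{1/2}(1+\Xi_K).$$

For large $N$, the coefficient of $1+\Xi_K$ is less than $1/2$. Hence the errors are summable, and by (13), $\|w^k-w^*\|$ converges for each solution $w^*$.

By Lemma 3.3, $v^k\to0$ and $\tilde w^k-w^k\to0$. The graph of $T$ is sequentially closed in the weak–strong topology, so all weak cluster points are solutions. Opial's lemma [16] completes the proof.

(b) By Cauchy condensation, $\sum_j\tau_{2^j}^2=\infty$. Choose $b_j>0$ with $\sum b_j^2<\infty$ and $\sum b_j\tau_{2^j}=\infty$.

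Take the example of Lemma 5.1 for each $N=2^j$, $j\ge1$, and multiply its graph and its sequence by $b_j$. Their Hilbert direct sum gives a maximal monotone operator $M$ with $0\in M(0)$, and a sequence $p^k$ with $p^{k-1}-p^k\in M(p^k)$. Set $p^{-1}=p^0$. The numbers $\alpha_k=\operatorname{dist}(p^k,\operatorname{span}\{p^l:l<k\})$ satisfy $\alpha_k\ge b_j/(60\cdot2^j)$ for $1\le k\le2^j$. Therefore

$$\sum_k\tau_k\alpha_k\ge\sum_j\sum_{2^{j-1}<k\le2^j}\tau_k\alpha_k\ge\frac1{120}\sum_jb_j\tau_{2^j}=\infty.$$

Adjoin one real coordinate, and take $A=I$, $\mathcal F=(2M)\times\{0\}$ and $\mathcal G=0$. In the first component, $x^k=y^k=p^k$ and $\mu^k=0$ satisfy (10) without errors.

In the real coordinate, use the errors $\xi_x^k=\nu_k\alpha_k$ and $\xi_y^k=\sigma_k\alpha_k$. They obey the stated bounds, because both distances are at least $\alpha_k$. In this coordinate, (10) reduces to

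$$\mu^k=\xi_y^k,\qquad x^k-y^k=u_\mu^k,\qquad u_x^k+u_y^k=-\tau_k\alpha_k.$$

These equations determine the run, and they give $x^k+y^k\to-\infty$. ∎

## 6 Practical implementation

The method never uses the error vectors. Only the bounds (7) are needed, and they can be guaranteed in advance.

**Lemma 6.1** Let $f$ and $g$ be single valued and Lipschitz on $\mathcal X$ and $\mathcal Y$, with constants $L_f$ and $L_g$. Suppose that $\nu r\ge L_f+\beta\|A\|^2$ and $\sigma\beta\ge L_g$. Put $\check x^k=P_{\mathcal X}(\bar x^k)$ and $\check y^k=P_{\mathcal Y}(\bar y^k)$. Then the explicit steps

$$x^k=P_{\mathcal X}\Big\{x^{k-1}-\frac1r\Big(f(\check x^k)-A^T[\lambda^{k-1}-\beta(A\check x^k-y^{k-1})]\Big)\Big\},$$

$$y^k=P_{\mathcal Y}\Big\{Ax^k-\frac1\beta\big(g(\check y^k)+\lambda^{k-1}\big)\Big\}$$

satisfy (4), (5) and (7).

**Proof:** The steps are (4) and (5) with

$$\xi_x^k=f(\check x^k)-f(x^k)+\beta A^TA(\check x^k-x^k),\qquad\xi_y^k=g(\check y^k)-g(y^k).$$

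Projections are nonexpansive, so $\|\check x^k-x^k\|\le\|\bar x^k-x^k\|$, and likewise for $y$. This gives (7). ∎

Each iteration evaluates $f$ and $g$ once, while the explicit corrected method of [1] evaluates each twice. The price is a smaller range of tolerances, since [1] allows $\nu<1$ and $\sigma=\nu/(2\sqrt2)$.

For Problem (2), the operator $T$ is polyhedral. Robinson [15] proved that every polyhedral multifunction is locally upper Lipschitz at every point. Applied to $T^{-1}$ at $0$, this gives the error bound required in Theorem 4.1. Hence the method converges R-linearly on (2) under (9). One may, for example, solve (5) exactly by shrinkage and use the explicit $x$-step with $r>2(\|D\|^2+\beta)$.

**Corollary 6.1** Let $M$ be maximal monotone on $R^n$. Let $F:R^n\to R^n$ be monotone and $L$-Lipschitz, and suppose that $M+F$ has a zero. If $0<\tau<1/(2L)$, then

$$x^k=(I+\tau M)^{-1}\big(x^{k-1}-\tau F(2x^{k-1}-x^{k-2})\big)$$

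converges to a zero of $M+F$.

**Proof:** Apply Theorem 4.1 with $A=0$, $\mathcal G=0$, $y^k=\lambda^k=0$, $\mathcal F=M+F$, $r=1/\tau$ and $\xi_x^k=F(\bar x^k)-F(x^k)$. The tolerances are $\nu=\tau L$ and $\sigma=0$. ∎

## 7 Conclusions

For fixed $r$ and $\beta$, the correction step of In-PADM can be removed when the errors are tested against reflected points. In finite dimensions, the constant tolerances (9) suffice, and outside the closure of that region the method can cycle. In Hilbert space, (25) is the exact condition on nonincreasing tolerances in that region. For such tolerances, no reference point in the span of the earlier iterates improves on it.

Three questions remain open. We have not decided the arc $\sigma=\sigma^*(\nu)$ with $\sqrt3/4<\nu<1/2$. Our cycles just beyond this arc use general monotone maps, so the curved part of the boundary might move when $f$ and $g$ are subdifferentials. Finally, we have not treated parameters $r_k,\beta_k$ that change infinitely often, which the corrected method of [1] permits.
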